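\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tfast}{\theta_{\mathrm{fast}}}
\newcommand{\vEM}{\mathrm{vEM}}

\title{Sinkhorn EM for two Gaussians:\\ A short convergence proof based on single crossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Mena,
Nejatbakhsh, Varol and Niles-Weed for Sinkhorn EM on a mixture of two Gaussians
with known weights. The theorem says that the iterates converge geometrically
from every positive starting point, and that they are at least as accurate as
those of ordinary EM on a half-line of starting points. Our proof of the rate
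uses the marginal constraint directly and needs no estimate of the transport
potential. It also improves the contraction factor whenever the weights are
unequal. The companion theorem on spurious stationary points follows from the
same tools.
\end{abstract}

\noindent\textbf{Keywords:} Sinkhorn EM, Gaussian mixtures, entropic optimal
transport, single crossing.

\section{Introduction}

Mixture models are commonly fitted by the expectation-maximization (EM)
algorithm \citep{DLR}, which alternates between softly assigning observations to
components and refitting the components. If the mixing weights are known, one
can require the assignments to reproduce them. The assignment step then becomes
an entropic optimal transport (OT) problem, and the resulting algorithm is
called Sinkhorn EM (sEM).

The main theorem of \citet[Theorem~3]{MNVN} concerns two Gaussians with means
$\pm\theta^*$ and arbitrary known weights. It gives an explicit geometric rate
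for population sEM and compares its iterates with those of vanilla EM (vEM),
that is, EM with the weights held at their true values. The difficulty is that
sEM computes its assignments from a tilted weight which is defined only
implicitly. The original proof describes this weight as a function of the
current parameter, and then reduces the rate to a theorem on balanced EM.

In this work, we obtain the rate without either step, from two consequences of
the marginal constraint. First, any two sEM assignment rules have the same mean
and cross exactly once. Second, each rule makes the two kinds of labeling error
equally often. The total error is therefore twice the geometric mean of the two
errors, and the unknown tilt cancels when we bound this geometric mean.

\paragraph{Our contributions}
\begin{itemize}
\item We prove the rate by one Gaussian integration by parts and the two
observations above. The contraction factor improves by
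$2\sqrt{\alpha^*(1-\alpha^*)}$, where $\alpha^*$ is the mixing weight
(Theorem~\ref{thm:main}, Appendix~\ref{app:rate}).
\item We deduce the comparison with vEM from the sign of a single integral,
which can be read off a ratio of hyperbolic cosines (Theorem~\ref{thm:main},
Appendix~\ref{app:fast}).
\item We recover the theorem on stationary points from the same sign and the
intermediate value theorem (Theorem~\ref{thm:stat}, Appendix~\ref{app:stat}).
\end{itemize}

Sections~\ref{sec:updates} and~\ref{sec:conv} contain the statements, and the
appendices contain complete proofs. No earlier result on EM or OT is assumed.

\subsection{Related work}

Apart from the improved constant, both theorems below are due to
\citet[Theorems~2 and~3]{MNVN}. Their proof of the rate shows that the update is
monotone by implicit differentiation and the Cauchy--Schwarz inequality,
establishes the global shape of the tilted weight, compares sEM with balanced
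EM, and invokes the rate of \citet{DTZ}. Their comparison with vEM expands an
integrand into three differences of exponentials, and then perturbs this
expansion below $\theta^*$. Their theorem on stationary points draws on the
analysis of vEM by \citet{XHM}. None of these steps is needed here.

The two theorems reappear, with the original rate, in
\citet[Theorems~3 and~4]{Mena}. We have not examined the appendix of that paper,
so our comparison of proofs is with the 2020 version.
\Citet[Proposition~5]{GM} prove that sEM contracts in any dimension, but only
near the truth and for well-separated components. \Citet{WB} analyze vEM for
unequal weights, also by comparison with the balanced case. We use their
parametrization by hyperbolic tangents.

Our tools are classical. Lemma~\ref{lem:cross} is the single-crossing argument
found, for example, in \citet{KN}. Gaussian integration by parts \citep{Stein}
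has been applied to mixtures by \citet{KB} and \citet{CSXZ}. The bound
$1-\tanh u\le e^{-u}$ and the pairing of $y$ with $-y$ are used by \citet{DTZ}
in the balanced case. From \citet{MNVN} we keep the functions $F$ and $G$ below,
the relation between their derivatives, the induction that compares iterates,
and the use of a critical weight to obtain strict inclusion.
Lemma~\ref{lem:sign} is a strict form of their Lemma~A2(b,c). They deduce
part~(c) from the expansion mentioned above, whereas we prove it directly. What
we add is the combination of these tools with the marginal constraint, through
identity~\eqref{eq:key} and the cancellation in Lemma~\ref{lem:error}.

\subsection{The model and its entropic transport problem}

Fix $\theta^*>0$ and a known weight $\alpha^*$. Let $Y=\theta^*X+Z$, where $Z$
is standard normal with density $\phi$, and the label $X\in\{-1,1\}$ is
independent of $Z$ and equals $1$ with probability $\alpha^*$. Write $P$ and $Q$
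for the laws of $X$ and $Y$. We fit the densities
\[
q^\theta(y)=\alpha^*\phi(y-\theta)+(1-\alpha^*)\phi(y+\theta),\qquad\theta\in\R.
\]
The negative log-likelihood is $\ell(\theta)=-\E\log q^\theta(Y)$, and the
entropic OT loss is
\begin{equation}\label{eq:L}
L(\theta)=\inf_{\pi}\left[\int-\log\phi(y-\theta x)\dd\pi(x,y)
+H(\pi\,|\,P\otimes Q)\right],
\end{equation}
where $\pi$ ranges over the couplings of $P$ and $Q$, and $H$ is relative
entropy. The E-step of sEM finds the optimal coupling at the current $\theta$.
The E-step of vEM instead combines $Q$ with the posterior law of the label under
$\theta$. In both algorithms, the M-step minimizes the integral in~\eqref{eq:L}
over $\theta$, with $\pi$ fixed.

The reflection $(X,Y)\mapsto(-X,-Y)$ exchanges $\alpha^*$ and $1-\alpha^*$ and
preserves both losses and both algorithms. If $\alpha^*=1$, then $L=\ell$ is a
quadratic and both algorithms reach $\theta^*$ in one step. We may therefore
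assume in the proofs that $1/2\le\alpha^*<1$.

\section{Sinkhorn EM and vanilla EM as scalar iterations}\label{sec:updates}

In this section, we express the two algorithms as maps of the real line. Define
$m$ and $\beta\ge0$ by $m=\E X=2\alpha^*-1=\tanh\beta$. Then
\begin{equation}\label{eq:density}
q^\theta(y)=\phi(y)\,e^{-\theta^2/2}\,\frac{\cosh(\theta y+\beta)}{\cosh\beta},
\end{equation}
and the posterior mean of the label under $\theta$ is $\tanh(\theta y+\beta)$.
Set
\[
F(\theta,b)=\E[Y\tanh(\theta Y+b)],\qquad G(\theta,b)=\E\tanh(\theta Y+b).
\]
These functions are smooth by dominated convergence. Since $\partial_bG>0$ and
$G(\theta,b)\to\pm1$ as $b\to\pm\infty$, the equation $G(\theta,b)=m$ has a
unique solution $b(\theta)$, which is continuous by the implicit function
theorem. We call $b(\theta)$ the \emph{tilt}, and write
\begin{equation}\label{eq:h}
h_\theta(y)=\tanh(\theta y+b(\theta)),\qquad\text{so that}\qquad
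\E h_\theta(Y)=\E X\quad\text{for all }\theta.
\end{equation}

\begin{proposition}\label{prop:updates}
One step of sEM sends $\theta$ to $s(\theta):=F(\theta,b(\theta))$, and one step
of vEM sends $\theta$ to $v(\theta):=F(\theta,\beta)$. Moreover,
$L'(\theta)=\theta-s(\theta)$ and $\ell'(\theta)=\theta-v(\theta)$.
\end{proposition}

These are the updates of \citet{MNVN} in different notation. We derive them in
Appendix~\ref{app:updates} for completeness.

Since $\E[X\mid Y]=\tanh(\theta^*Y+\beta)$ has mean $m$, we have
$b(\theta^*)=\beta$. Writing $h_*=h_{\theta^*}$, we obtain
\begin{equation}\label{eq:truth}
h_*(Y)=\E[X\mid Y],\qquad s(\theta^*)=v(\theta^*)=\E[XY]=\theta^*.
\end{equation}
If $\alpha^*=1/2$, then $Y$ is symmetric, so $b\equiv0$ and $s=v$.

\section{Convergence guarantees for two Gaussians}\label{sec:conv}

The first result compares the stationary points of the two losses.

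\begin{theorem}\label{thm:stat}
Fix $\theta^*>0$. The weights $\alpha^*$ at which $\ell$ has no stationary point
other than $\theta^*$ form a proper subset of those at which $L$ has no
stationary point other than $\theta^*$.
\end{theorem}

The second is the main theorem. We write $\theta^t$ and $\theta^t_{\vEM}$ for
the iterates of sEM and vEM from a common starting point $\theta^0$.

\begin{theorem}\label{thm:main}
Let $\theta^*>0$ and $\alpha^*\in[0,1]$. For all $\theta^0>0$ and $t\ge0$,
\begin{equation}\label{eq:rate}
|\theta^t-\theta^*|\le\rho^t\,|\theta^0-\theta^*|,\qquad
\rho=2\sqrt{\alpha^*(1-\alpha^*)}\,
\exp\left(-\frac{\min\{\theta^0,\theta^*\}^2}{2}\right).
\end{equation}
In addition, there exists $\tfast=\tfast(\theta^*,\alpha^*)\in(0,\theta^*)$ such
that, whenever $\theta^0\ge\tfast$,
\begin{equation}\label{eq:fast}
|\theta^t-\theta^*|\le|\theta^t_{\vEM}-\theta^*|\qquad\text{for all }t\ge0.
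\end{equation}
\end{theorem}

Since $2\sqrt{\alpha^*(1-\alpha^*)}\le1$, this contains Theorem~3 of
\citet{MNVN}.

To prove~\eqref{eq:rate}, we show that a step from $\theta>0$ multiplies the
distance to $\theta^*$ by at most
\begin{equation}\label{eq:eps}
\varepsilon(\theta):=1-\E[Xh_\theta(Y)]=1-\E[h_*(Y)h_\theta(Y)].
\end{equation}
This is twice the probability that a label drawn from the E-step is wrong. To
prove~\eqref{eq:fast} and Theorem~\ref{thm:stat}, we use the function
\begin{equation}\label{eq:D}
D(\theta,b):=\E\left[\frac{Y}{\cosh^2(\theta Y+b)}\right]
=\partial_\theta G(\theta,b)=\partial_bF(\theta,b).
\end{equation}
Its sign determines both which way the tilt moves and how that movement changes
the update.

\appendix

\section{Proofs}

The proofs use three short lemmas, which are stated and proved in
Appendix~\ref{app:tech}. Inside expectations, we abbreviate $h_\theta(Y)$ to
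$h_\theta$.

\subsection{Proof of Proposition~\ref{prop:updates}}\label{app:updates}

A joint law $\pi$ with second marginal $Q$ is determined by the conditional mean
$h(y)\in[-1,1]$ of its label. The integral in~\eqref{eq:L} equals
$\theta^2/2-\theta\,\E[Yh(Y)]$ plus a constant, so the M-step returns
$\E[Yh(Y)]$. This gives the vEM update.

The law $\pi$ has first marginal $P$ exactly when $\E h(Y)=m$. In that case
$H(\pi\,|\,P\otimes Q)=\E I(h(Y))-I(m)$, where
\[
I(u)=\tfrac{1+u}2\log\tfrac{1+u}2+\tfrac{1-u}2\log\tfrac{1-u}2,
\qquad I'=\tanh^{-1}.
\]
As $\E h(Y)$ is fixed, the E-step of sEM amounts to minimizing
$\E[I(h(Y))-(\theta Y+b(\theta))h(Y)]$. The unique pointwise minimizer is
$h_\theta$, which is feasible by~\eqref{eq:h}. This gives the sEM update.

It also shows that $\theta^2/2-L(\theta)$ is a supremum of affine functions of
$\theta$ and has the subgradient $s(\theta)$ at $\theta$. Since $s$ is
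continuous, $L'(\theta)=\theta-s(\theta)$. The formula for $\ell'$ follows by
differentiating the logarithm of~\eqref{eq:density}. \qed

\subsection{Proof of Theorem~\ref{thm:main}, inequality~\eqref{eq:rate}}
\label{app:rate}

Integration by parts in $Z$ gives
$\E[Zh_\theta]=\E[h_\theta']=\theta\,\E[1-h_\theta^2]$. Since $Y=\theta^*X+Z$,
\[
s(\theta)=\E[Yh_\theta]=\theta^*\,\E[h_*h_\theta]+\theta\,\E[1-h_\theta^2].
\]
By~\eqref{eq:eps}, this rearranges to
\begin{equation}\label{eq:key}
s(\theta)-\theta^*=\varepsilon(\theta)\,(\theta-\theta^*)
-\theta\,\E[h_\theta(h_\theta-h_*)].
\end{equation}

Fix $\theta>0$ with $\theta\ne\theta^*$. By Lemma~\ref{lem:cross},
$\E[\psi(Y)(h_\theta-h_*)]/(\theta-\theta^*)\ge0$ for every nondecreasing
integrable $\psi$. With $\psi(y)=y$, the numerator is the left side
of~\eqref{eq:key}. With $\psi=h_\theta$, it is the expectation on the right
side. Hence
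\begin{equation}\label{eq:step}
0\le\frac{s(\theta)-\theta^*}{\theta-\theta^*}\le\varepsilon(\theta).
\end{equation}
Let $r=\min\{\theta^0,\theta^*\}$. For $\theta\ge r$, Lemma~\ref{lem:error}
gives $\varepsilon(\theta)\le\rho<1$. Thus $s(\theta)$ lies between $\theta$ and
$\theta^*$, so that $s(\theta)\ge r$, and
$|s(\theta)-\theta^*|\le\rho\,|\theta-\theta^*|$. By induction, all iterates lie
between $\theta^0$ and $\theta^*$ and satisfy~\eqref{eq:rate}. \qed

\subsection{Proof of Theorem~\ref{thm:main}, inequality~\eqref{eq:fast}}
\label{app:fast}

If $\alpha^*=1/2$ the algorithms coincide, so assume $\beta>0$. Recall that $G$
is strictly increasing in $b$ and that $G(\theta,b(\theta))=m=G(\theta^*,\beta)$.
By~\eqref{eq:D},
\begin{gather}
b(\theta)-\beta\quad\text{has the sign of}\quad
m-G(\theta,\beta)=\int_\theta^{\theta^*}D(u,\beta)\dd u,\label{eq:tilt}\\
s(\theta)-v(\theta)=\int_\beta^{b(\theta)}D(\theta,c)\dd c.\label{eq:gap}
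\end{gather}
Lemma~\ref{lem:sign} says that $D<0$ on $[\theta^*,\infty)\times[\beta,\infty)$.
For $\theta>\theta^*$, we therefore get $b(\theta)>\beta$ from~\eqref{eq:tilt},
and then $s(\theta)<v(\theta)$ from~\eqref{eq:gap}.

By continuity, $D<0$ also on a disc centered at $(\theta^*,\beta)$. Choose
$\tfast\in(0,\theta^*)$ so that $(\theta,b(\theta))$ lies in this disc for all
$\theta\in[\tfast,\theta^*)$. This choice depends only on $\theta^*$ and
$\alpha^*$. For such $\theta$, both segments of integration lie in the disc, so
$b(\theta)<\beta$ and $s(\theta)>v(\theta)$.

Finally, $v$ is increasing, because
$v'(\theta)=\E[Y^2/\cosh^2(\theta Y+\beta)]>0$. If $\theta^0\ge\theta^*$, then
$\theta^*\le\theta^t\le\theta^t_{\vEM}$ for all $t$, the inductive step being
\[
\theta^*\le s(\theta^t)\le v(\theta^t)\le v(\theta^t_{\vEM}).
\]
If $\theta^0\in[\tfast,\theta^*]$, the sEM iterates stay in this interval, and
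the same induction applies with all inequalities reversed. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

By Proposition~\ref{prop:updates}, the stationary points of $L$ and $\ell$ are
the fixed points of $s$ and $v$. The two losses have the same stationary points
when $\alpha^*\in\{1/2,1\}$, so let $1/2<\alpha^*<1$. By~\eqref{eq:rate}, the
only positive fixed point of $s$ is $\theta^*$. Also $G(0,\beta)=m$, so
$s(0)=m\,\E Y=m^2\theta^*>0$. For $\theta<0$, Lemma~\ref{lem:sign} gives
\[
m-G(\theta,\beta)=\int_\theta^0D(u,\beta)\dd u>0.
\]
Hence $b(\theta)>\beta$, and the same lemma with~\eqref{eq:gap} gives
$s(\theta)>v(\theta)$.

Put $C=\theta^*+1$. Since $|v|\le\E|Y|<C$, we have $v(\theta)>\theta$ for
$\theta\le-C$. Define
\[
M(\alpha^*)=\min_{-C\le\theta\le0}\,(v(\theta)-\theta).
\]
If $M(\alpha^*)\ge0$, then $s(\theta)>\theta$ for all $\theta\le0$, so $\theta^*$
is the only stationary point of $L$. If $M(\alpha^*)\le0$, then $\ell$ has a
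stationary point in $[-C,0]$ by the intermediate value theorem. This proves the
inclusion, and shows that it is strict if $M$ has a zero in $(1/2,1)$.

By dominated convergence, $v$ is jointly continuous in
$(\theta,\alpha^*)\in\R\times[1/2,1]$, with $v\equiv\theta^*$ at $\alpha^*=1$.
So $M$ is continuous on $[1/2,1]$ and $M(1)=\theta^*>0$. At $\alpha^*=1/2$, the
map $v=s$ is odd, and $s(\theta^*/2)>\theta^*/2$ by~\eqref{eq:rate}. Thus
$v(-\theta^*/2)<-\theta^*/2$ and $M(1/2)<0$. Hence $M$ has a zero in $(1/2,1)$.
\qed

\section{Technical lemmas}\label{app:tech}

\begin{lemma}[Single crossing]\label{lem:cross}
If $\psi:\R\to\R$ is nondecreasing and $\E|\psi(Y)|<\infty$, then
$\theta\mapsto\E[\psi(Y)h_\theta]$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $\theta<\theta'$. The lines $y\mapsto\theta y+b(\theta)$ and
$y\mapsto\theta'y+b(\theta')$ meet at one point $y_0$, so
$h_{\theta'}(y)-h_\theta(y)$ has the sign of $y-y_0$. This difference has mean
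zero by~\eqref{eq:h}. Therefore
\[
\E[\psi(Y)(h_{\theta'}-h_\theta)]
=\E[(\psi(Y)-\psi(y_0))(h_{\theta'}-h_\theta)]\ge0.\qedhere
\]
\end{proof}

\begin{lemma}[The tilt cancels]\label{lem:error}
If $0\le r\le\theta^*$ and $\theta\ge r$, then
$\varepsilon(\theta)\le2\sqrt{\alpha^*(1-\alpha^*)}\,e^{-r^2/2}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:cross} with $\psi=h_*$ gives
$\varepsilon(\theta)\le\varepsilon(r)$. Conditioning on $X$, write
$\varepsilon(r)=A+B$, where
\[
A=\alpha^*\,\E[1-h_r(Z+\theta^*)],\qquad
B=(1-\alpha^*)\,\E[1+h_r(Z-\theta^*)].
\]
By~\eqref{eq:h}, $A-B=\E[X-h_r(Y)]=0$, so $\varepsilon(r)=2\sqrt{AB}$. Since
$1\pm\tanh u=e^{\pm u}/\cosh u\le e^{\pm u}$,
\[
A\le\alpha^*\,e^{-b(r)}\,e^{r^2/2-r\theta^*},\qquad
B\le(1-\alpha^*)\,e^{b(r)}\,e^{r^2/2-r\theta^*}.
\]
Multiply these bounds and use $r\theta^*\ge r^2$.
\end{proof}

\begin{lemma}[The sign of $D$]\label{lem:sign}
Let $b\ge\beta>0$. Then $D(\theta,b)<0$ for $\theta\ge\theta^*$, and
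$D(\theta,b)>0$ for $\theta\le0$.
\end{lemma}

\begin{proof}
With $w(y)=q^{\theta^*}(y)/\cosh^2(\theta y+b)$, we have
$D(\theta,b)=\int_0^\infty y\,(w(y)-w(-y))\dd y$. By~\eqref{eq:density},
\[
\frac{w(y)}{w(-y)}=\frac{R(\theta^*y,\beta)}{R(\theta y,b)^2},
\qquad\text{where}\qquad
R(u,c)=\frac{\cosh(c+u)}{\cosh(c-u)}=\frac{1+\tanh u\tanh c}{1-\tanh u\tanh c}.
\]
Let $y>0$. If $\theta\ge\theta^*$, then $R(\theta y,b)\ge R(\theta^*y,\beta)>1$,
so $w(y)<w(-y)$. If $\theta\le0$, then $0<R(\theta y,b)\le1<R(\theta^*y,\beta)$,
so $w(y)>w(-y)$.
\end{proof}

\end{document}
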